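# Monotone Doubling for M-Matrix Algebraic Riccati Equations of Fixed Order Based on Transformations of Optimal Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a doubling algorithm for an $M$-matrix algebraic Riccati equation can be if it starts from an arbitrary rational transformation and must keep its sign structure and monotonicity. Let the unknown be $m\times n$, let $N=m+n\ge3$, and let the diagonal coefficients be at most $\kappa$, where $\kappa\ge N^3$. We require a convergence factor at most $\varepsilon\le1/2$ whenever the spectral gap is at least one. The least degree of such a transformation is shown to lie between constant multiples of $\min(m,n)\log\kappa\log(\kappa/\varepsilon)$ and $N^3\log N\log\kappa\log(\kappa/\varepsilon)$. The alternating-directional doubling algorithm needs degree at least of order $\kappa\log(1/\varepsilon)$, so for fixed $N$ the improvement is exponential and its order is sharp. When both halves of the spectrum are at distance at least one from the imaginary axis, we also obtain a monotone doubling algorithm with convergence factor below $1/\kappa$ whose initial process takes $O(\log N+\log\log\kappa)$ matrix operations. All results concern exact arithmetic.

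**AMS subject classifications**: 15A24, 65F45, 41A20

**Key words**: Doubling algorithm, $M$-matrix, nonsymmetric algebraic Riccati equation, rational transformation, monotone convergence.

## 1 Introduction

We study the Riccati equation and its dual,
$$XCX-AX-XD+B=0,\qquad YBY-DY-YA+C=0,\tag{1.1}$$
with $A\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{n\times n}$. We assume that
$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix}$$
is a nonsingular or an irreducible singular $M$-matrix, and put $N=m+n$. Applications to transport theory and fluid queues call for the minimal nonnegative solutions $\Phi$ and $\Psi$. Let $\lambda_R,\lambda_S\ge0$ be the smallest real eigenvalues of the $M$-matrices $R=D-C\Phi$ and $S=A-B\Psi$. Their sum is the *spectral gap*, and the equation is *critical* if the gap is zero. For $\kappa\ge2$, let $\mathcal K(m,n,\kappa)$ be the set of all such $K$ with diagonal entries at most $\kappa$.

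A doubling algorithm applies a transformation $f$ to $\mathcal H=JK$, where $J=\operatorname{diag}(I_n,-I_m)$, and then repeatedly squares $f(\mathcal H)$ in implicit form. The SDA [8], the SDA-ss [2] and the ADDA [18] use transformations of degree one. Their parameters are chosen so that each initial matrix has entries of one sign. This gives monotone convergence, and it underlies the entrywise accurate implementations in [16, 19]. Wang, Wang and Li [18] showed that the ADDA is the best of these choices, and it remains the method of reference for dense problems [10].

Tang, Huang and Dong [17] regarded the transformation of the SDA-ss as a first approximation to the exponential transformation used in [7], and asked whether approximations of higher order could be used. Their algorithm DAGT has a transformation of degree two. It keeps the sign structure and improves the convergence factor of the ADDA.

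This raises the question of how much higher degree can gain. On equations with gap of order one, all four algorithms can need about $\log_2\kappa$ steps merely to halve the error, which amounts to a transformation of degree proportional to $\kappa$ (Example 4.1). Rational approximations to the sign function separate the spectrum much faster [3, 14], but they carry no guarantee on the signs of the entries.

We answer the question for every fixed order $N\ge3$. Let $d(m,n,\kappa,\varepsilon)$ be the least degree of a real rational transformation with the following two properties, made precise in Definition 2.1:

- it preserves the sign structure and monotonicity on all of $\mathcal K(m,n,\kappa)$;
- its convergence factor is at most $\varepsilon$ whenever $\lambda_R+\lambda_S\ge1$.

Our main result, Theorem 5.2, states that for $N\ge3$, $\kappa\ge N^3$ and $0<\varepsilon\le1/2$,
$$c_1\min(m,n)\,\log\kappa\,\log\frac\kappa\varepsilon\ \le\ d(m,n,\kappa,\varepsilon)\ \le\ c_2N^3\log N\,\log\kappa\,\log\frac\kappa\varepsilon,\tag{1.2}$$
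where $c_1,c_2>0$ are absolute constants. For fixed $N$ and $\varepsilon$ the optimal degree is thus of order $\log^2\kappa$. Under the additional assumption $\lambda_R,\lambda_S\ge1$, a second construction can be evaluated in $O(\log N+\log\log\kappa)$ matrix operations (Theorem 4.1).

Accurate approximation of the exponential is not enough by itself, since the entries whose signs must be preserved can be exponentially small in $\kappa$. We therefore add a small algebraic tail to the exponential and show that it creates a positive margin. The main step is an entrywise inequality, Lemma 3.3, whose constants depend only on $N$. Its proof uses the fluid process associated with $K$. For the relation between this process and the existing doubling algorithms, see [1].

Section 2 introduces the transformations and some lemmas. Section 3 proves that the initial matrices are nonnegative. Section 4 gives the algorithm and its convergence, and Section 5 proves (1.2).

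**Notation.** Matrix inequalities and absolute values are entrywise. We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. The subscripts $+$ and $-$ select the first $n$ and the last $m$ indices, and a single subscript on a matrix selects rows. All constants implied by $O(\cdot)$ are absolute, and $c$ denotes a positive absolute constant. A *matrix operation* is a linear combination of two matrices, a product or an inversion, of order at most $N$.

## 2 The transformations and some lemmas

The first lemma is known; see [5, 6].

**Lemma 2.1.** *(a) There are vectors $u,v>0$ with $u^TK\ge0$ and $Kv\ge0$. For every such $v$ we have $\Phi v_+\le v_-$ and $\Psi v_-\le v_+$. In particular $\rho(\Psi\Phi)\le1$.*

*(b) $R$ and $S$ are $M$-matrices, $\sigma(\mathcal H)=\sigma(R)\cup\sigma(-S)$, and*
$$\mathcal H\begin{pmatrix}I\\ \Phi\end{pmatrix}=\begin{pmatrix}I\\ \Phi\end{pmatrix}R,\qquad \mathcal H\begin{pmatrix}\Psi\\ I\end{pmatrix}=-\begin{pmatrix}\Psi\\ I\end{pmatrix}S.$$

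*(c) In the critical case there are vectors $v>0$ and $v'$ with $\mathcal Hv=0$ and $\mathcal Hv'=v$.*

Let $f=P/Q$, where $P$ and $Q$ are nonzero coprime real polynomials. Its degree is $\max(\deg P,\deg Q)$. Put $\tilde f(z)=1/f(-z)$ and
$$M_k=\begin{pmatrix}E_k&0\\-H_k&I\end{pmatrix},\quad L_k=\begin{pmatrix}I&-G_k\\0&F_k\end{pmatrix},\quad W_k=\begin{pmatrix}E_k&G_k\\H_k&F_k\end{pmatrix}.$$
The initial matrices are defined by $M_0Q(\mathcal H)=L_0P(\mathcal H)$, that is,
$$W_0\begin{pmatrix}Q(\mathcal H)_+\\P(\mathcal H)_-\end{pmatrix}=\begin{pmatrix}P(\mathcal H)_+\\Q(\mathcal H)_-\end{pmatrix}.\tag{2.1}$$
If a solution exists, it is unique. Indeed, a null vector of the factor multiplying $W_0$ is then annihilated by both $P(\mathcal H)$ and $Q(\mathcal H)$, so it is zero. If $f=(1-\tau)/(1+\tau)$ and $I+J\tau(\mathcal H)$ is defined and nonsingular, the solution is
$$W_0=2\bigl(I+J\tau(\mathcal H)\bigr)^{-1}-I.\tag{2.2}$$

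The doubling iteration is
$$\begin{aligned}E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,&H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.\end{aligned}\tag{2.3}$$
As long as the inverses exist, $W_k$ solves (2.1) for $f^{2^k}$; this is the basic property of doubling [8, 9]. If $f$ is finite on $\sigma(R)$ and $\tilde f$ is finite on $\sigma(S)$, Lemma 2.1(b) therefore gives
$$\begin{aligned}E_k&=(I-G_k\Phi)f(R)^{2^k},&\Phi-H_k&=F_k\Phi f(R)^{2^k},\\F_k&=(I-H_k\Psi)\tilde f(S)^{2^k},&\Psi-G_k&=E_k\Psi\tilde f(S)^{2^k}.\end{aligned}\tag{2.4}$$

**Definition 2.1.** The transformation $f$ is *admissible* at $K$ if the following hold.

(i) $f$ is finite on $\sigma(R)$, $\tilde f$ is finite on $\sigma(S)$, and (2.1) has a solution in which each of $E_0,F_0$ is nonnegative or nonpositive.

(ii) For all $k\ge0$, the matrices $I-G_kH_k$ and $I-H_kG_k$ are nonsingular $M$-matrices, $0\le H_k\le H_{k+1}\le\Phi$ and $0\le G_k\le G_{k+1}\le\Psi$.

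Its *convergence factor* is $r(f,K)=\rho(f(R))\,\rho(\tilde f(S))$.

For admissible $f$, (2.4) implies
$$\limsup_{k\to\infty}\|\Phi-H_k\|^{1/2^k}\le r(f,K),\qquad\limsup_{k\to\infty}\|\Psi-G_k\|^{1/2^k}\le r(f,K).$$
Admissibility is invariant under positive diagonal similarities of $K$. Exchanging the two blocks of $K$, and replacing $f$ by $\tilde f$, exchanges $E_k$ with $F_k$ and $G_k$ with $H_k$.

The order $N$ enters through the convex cone
$$\Sigma=\{0\}\cup\Bigl\{z:|\arg z|\le\frac\pi2-\frac\pi{N+1}\Bigr\}.$$
Sector bounds for the eigenvalues of $M$-matrices are classical [11], and the cycle decomposition below is familiar from nonreversible Markov chains [13].

**Lemma 2.2.** *After a positive diagonal similarity, $x^*Kx\in\Sigma$ for all $x\in\mathbb C^N$. Moreover, $\sigma(R)\cup\sigma(S)\subset\Sigma$. If $K\in\mathcal K(m,n,\kappa)$, every $z\in\sigma(\mathcal H)$ satisfies $|z|\le2\kappa$ and $|\operatorname{Im}z|\le N|\operatorname{Re}z|$.*

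*Proof.* With $u,v$ from Lemma 2.1, the matrix $K'=\operatorname{diag}(u)K\operatorname{diag}(v)$ has nonnegative row and column sums. Border it with one row and one column so that all these sums vanish. By Birkhoff's theorem, the bordered matrix is a nonnegative combination of matrices $I-\Pi$, with $\Pi$ a permutation matrix of order $N+1$. These are normal and have their eigenvalues in $\Sigma$. Hence the numerical range of $K'$ lies in $\Sigma$. Congruence by $\operatorname{diag}((u_iv_i)^{-1/2})$ turns $K'$ into a matrix diagonally similar to $K$.

In this scaling, let $\mathcal Hx=zx$ with $x\ne0$. Then $x^*Kx=z\,x^*Jx$. If $x^*Jx\ne0$, then $z\in\Sigma\cup(-\Sigma)$. Otherwise $x^*Kx=0$, and the positive semidefinite Hermitian parts of $e^{\pm i\pi/(N+1)}K$ both annihilate $x$. Thus $Kx=0$ and $z=0$. Now use Lemma 2.1(b) and $\cot(\pi/(N+1))\le N$. Finally, $\|\mathcal H\|_\infty\le2\kappa$ in a scaling with $K\mathbf 1\ge0$. □

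We now define the transformations. Let $\theta$ be the smallest odd integer not less than $N(N+3)\log_2(32N)$, and put
$$\Lambda=N\kappa,\qquad\mu=\Lambda^{c_0\theta},\qquad\eta=\mu^{-9},$$
where the absolute constant $c_0$ is fixed in Lemma 3.5. For $j=1,2$ let
$$\mathcal D_j=\{x+iy:\ |x|\le3j\kappa,\ |y|\le j(1+N|x|)\}.$$
We treat two cases together.

**Case I.** Here $K\in\mathcal K(m,n,\kappa)$ is arbitrary, $\mathcal D=\mathcal D_1$, and
$$\tau_0(z)=\tanh\frac z2,\qquad\psi(z)=\frac1{\cosh^2(z/2)}\int_0^1t^{\theta-1}\sinh((1-t)z)\,dt.$$

**Case II.** Here $K\in\mathcal K(m,n,\kappa)$ satisfies $\lambda_R,\lambda_S\ge1$, the domain is $\mathcal D=\{z\in\mathcal D_1:|\operatorname{Re}z|\ge1/2\}$, and
$$\tau_0(z)=\operatorname{sign}(\operatorname{Re}z),\qquad\psi(z)=z^{-\theta}.$$

In both cases, Lemma 2.2 shows that $\mathcal D$ contains the closed discs of radius $1/(2N)$ about the eigenvalues of $\mathcal H$. We shall also use
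$$|1+e^{-bz}|\ge c/N\qquad(\operatorname{Re}z\ge0),\tag{2.5}$$
which holds for $z\in\mathcal D_1$, $1\le b\le3$, and for $z\in\mathcal D_2$, $b=1$. Indeed, $|\operatorname{Im}bz|\le3.1<\pi$ if $N\operatorname{Re}z\le1/30$, and otherwise $|e^{-bz}|\le e^{-1/(30N)}$. In Case I, therefore, $\tau_0$ and $\psi$ are analytic near $\mathcal D_2$ and are $O(N^2)$ on it.

**Lemma 2.3.** *In each case there is an odd real rational function $\tau$, depending only on $N$ and $\kappa$ and of degree $O(N^3\log N\log^2\Lambda)$, such that*
$$|\tau-(\tau_0-\eta\psi)|\le\eta^2\quad\text{on }\mathcal D.\tag{2.6}$$
*In Case II, $\tau(\mathcal H)$ can be computed in $O(\log N+\log\log\kappa)$ matrix operations.*

*Proof.* Note that $\log(1/\eta)=O(N^2\log N\log\Lambda)$.

*Case I.* At a point $\zeta$ on a slanted side of $\partial\mathcal D_2$, the $(N+1)$-Lipschitz function $|y|-1-N|x|$ equals $|\operatorname{Im}\zeta|/2$. Hence $\operatorname{dist}(\zeta,\mathcal D_1)\ge|\operatorname{Im}\zeta|/(2N+2)$, where $2\le|\operatorname{Im}\zeta|=O(\Lambda)$. The vertical sides have length $O(N\kappa)$ and lie at distance at least $3\kappa$ from $\mathcal D_1$. So $\partial\mathcal D_2$ splits into $O(N\log\Lambda)$ segments, each with an endpoint $\zeta_j$ and of length at most $\frac12\operatorname{dist}(\zeta_j,\mathcal D_1)$.

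In Cauchy's formula for $\tau_0-\eta\psi$, replace the kernel $(\zeta-z)^{-1}$ on the $j$th segment by
$$-\sum_{k<q}\frac{(\zeta-\zeta_j)^k}{(z-\zeta_j)^{k+1}}.$$
The result is rational of degree $O(qN\log\Lambda)$, and its error on $\mathcal D_1$ is $O(2^{-q}N^3\log\Lambda)$. Thus some $q=O(\log(1/\eta))$ gives (2.6). Averaging over the symmetries $z\mapsto-z$ and $z\mapsto\bar z$ makes the function odd and real, and multiplies its degree by at most four.

*Case II.* We use a scaled Newton iteration in the manner of [3]. Start from $a_0=8\Lambda$ and $\xi_0(z)=z$, and put
$$a_{j+1}=\sqrt{a_j},\qquad\xi_{j+1}=\frac{\xi_j+\xi_j^{-1}}{2a_{j+1}}\qquad\bigl(0\le j<j_0=\lceil\log_2\log_2a_0\rceil\bigr).$$
Each $\xi_j$ is odd, maps the right half-plane into itself, and maps $[1/a_0,a_0]$ into $[1/a_j,a_j]$. Since $a_{j_0}\le2$, the function $\beta=(\xi_{j_0}-1)/(\xi_{j_0}+1)$ is bounded by $1/3$ on this interval and by $1$ on the half-plane.

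Let $z\in\mathcal D$ with $\operatorname{Re}z>0$. Then $|z|\in[1/a_0,a_0]$, and the pseudohyperbolic distance from $z$ to $|z|$ is $\tan(|\arg z|/2)\le1-c/N$. The Schwarz–Pick lemma gives $|\beta(z)|\le1-c/N$, with a smaller $c$.

Each further unscaled step $\xi\mapsto(\xi+\xi^{-1})/2$ squares $\beta$. After $j_1$ such steps, with $2^{j_1}=O(N\log(1/\eta))$, we obtain $\xi$ with $|\xi-\tau_0|\le\eta^2$ on $\mathcal D$. Take
$$\tau(z)=\xi(z)-\eta z^{-\theta}.$$
Its degree is at most $2^{j_0+j_1}+\theta$, and it is evaluated in $O(j_0+j_1+\log\theta)$ matrix operations. □

Our transformation is
$$f=\frac{1-\tau}{1+\tau}.\tag{2.7}$$
It has the same degree as $\tau$, and $\tilde f=f$ because $\tau$ is odd.

## 3 Initial process based on the new transformations

In this section $K$ is scaled so that $K\mathbf 1\ge0$, unless stated otherwise. We first recall the associated fluid process [12]. Its *phase* is a Markov chain with generator $-K$, killed at the rates $K\mathbf 1$. Its *level* moves with velocity $+1$ in the first $n$ phases and $-1$ in the others.

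Let $V_b(y)_{ij}$ be the probability that the process, started at level $y$ in phase $i$, survives until it leaves $[0,b]$ and is then in phase $j$. Write
$$V_b(0)=\begin{pmatrix}E(b)&G(b)\\0&I\end{pmatrix},\quad V_b(b)=\begin{pmatrix}I&0\\H(b)&F(b)\end{pmatrix},\quad W(b)=\begin{pmatrix}E(b)&G(b)\\H(b)&F(b)\end{pmatrix}.$$
Exit or killing occurs almost surely, and the generator $J\partial_y-K$ annihilates the columns of $e^{y\mathcal H}$. By optional stopping, $e^{y\mathcal H}$ equals $V_b(y)$ times a matrix independent of $y$. Hence $V_b(y)$ is nonsingular and
$$V_b(y)=e^{-(b-y)\mathcal H}V_b(b).\tag{3.1}$$
Taking $y=0$ shows that the substochastic matrix $W(b)$ solves (2.1) with $P(z)=e^{-bz}$ and $Q=1$. It therefore satisfies (2.2) with $\tau(z)=\tanh(bz/2)$, and (2.4) with $k=0$. In particular $G(b)\le\Psi$. If $\lambda_R,\lambda_S>0$, then $E(b)$ and $F(b)$ decay exponentially, $G(b)\to\Psi$ and $H(b)\to\Phi$ as $b\to\infty$.

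Start the process at level $0$ in phase $k$. Let $g_k(t)$ be the expected number of visits to this state, including the initial one, before the level reaches $\pm t$. Summing over successive returns to level $0$ gives
$$g_k(t)=\left[\begin{pmatrix}I&-G(t)\\-H(t)&I\end{pmatrix}^{-1}\right]_{kk}.$$

**Lemma 3.1.** *For $0<s\le t$ we have $g_k(t)\le(t/s)^{(N+1)/2}g_k(s)$.*

*Proof.* Diagonal similarities do not change $g_k$, so we may use the scaling of Lemma 2.2. Let $t$ be complex with $|\arg t|<\pi/(N+1)$, and let $u(y)=e^{yt\mathcal H}u(0)$. Then $(u^*Ju)'=2\operatorname{Re}(t\,u^*Ku)\ge0$, whence
$$\|u_+(0)\|_2^2+\|u_-(1)\|_2^2\le\|u_+(1)\|_2^2+\|u_-(0)\|_2^2.$$
So $(u_+(1),u_-(0))$ determines $u$. The map
$$(u_+(1),u_-(0))\mapsto(u_+(0),u_-(1))$$
thus continues $W(t)$ analytically to this sector.

If $u_+(1)=0$ and $u\ne0$, then $u_-(1)\ne0$. This gives $\|G(t)\|_2<1$, and likewise $\|H(t)\|_2<1$. Hence $h(w)=\operatorname{Re}g_k(w^{2/(N+1)})$ is positive and harmonic in the right half-plane. By Harnack's inequality, $h(w)/w$ is nonincreasing for $w>0$. □

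Fix a mesh $s>0$. The *skeleton* records the process at time zero and whenever the level has moved by $s$ or $-s$ since the previous record. Let $T_\uparrow$ and $T_\downarrow$ be its $N\times N$ phase transition matrices for these two steps. For a word $w$ in the letters $\uparrow,\downarrow$, let $T_w$ be the corresponding product, $|w|$ the length and $h(w)$ the net number of upward steps. For a set of words $\mathcal A$, put $T(\mathcal A)=\sum_{w\in\mathcal A}T_w$. We identify words with walks on $\mathbb Z$ and measure skeleton levels in units of $s$.

**Lemma 3.2.** *For an integer $q\ge1$, let $\mathcal V_q$ consist of the words whose walk from $0$ stays in $(-q,q)$. With $p=N(N+3)/2$,*
$$T(\mathcal V_q)\le(2q)^p\sum_{|w|<N}T_w.$$

*Proof.* Let $\nu_k$ be the expected number of skeleton visits to the state $(0,k)$, starting there, before the skeleton leaves $(-2q,2q)$. Each such visit accounts on average for $g_k(s)$ visits of the fluid process before the next skeleton step. Thus $\nu_kg_k(s)\le g_k(2qs)$, and Lemma 3.1 gives $\nu_k\le(2q)^{(N+1)/2}$.

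By the Markov property and translation invariance, $\nu_k$ also bounds the expected number of visits to any state $(y,k)$ before leaving $(-q,q)$, whatever the starting state. Call a skeleton trajectory in $(-q,q)$ a *loop* if it begins and ends in the same phase, possibly at different levels. Summing over $y$, we see that the loops from a given state have total probability weight at most $(2q)^{(N+3)/2}$.

Now cut a trajectory from phase $i$ to phase $j$ at its last visit to phase $i$, take one step, and repeat. This decomposes it uniquely into $l+1$ loops, possibly empty, separated by $l$ steps through distinct phases $i=i_0,\dots,i_l=j$. In particular $l<N$. Summing over the loops, from the last to the first, gives
$$T(\mathcal V_q)\le(2q)^{N(N+3)/2}\sum_{l<N}(T_\uparrow+T_\downarrow)^l.\qquad\square$$

For $0<t<b$ define
$$Z_b(t)=\bigl(G(b)-G(t)\bigr)V_b(b-t)_{-+}.$$
Stopping at the first exit from $[b-t,b]$ gives $V_b(b-t)_{++}=E(t)+G(t)V_b(b-t)_{-+}$. By (3.1),
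$$\begin{pmatrix}I&-G(b)\end{pmatrix}e^{-t\mathcal H}\begin{pmatrix}I\\H(b)\end{pmatrix}=E(t)-Z_b(t).\tag{3.2}$$
The next lemma controls the negative term on average over $t$.

**Lemma 3.3.** *For every $b>0$,*
$$\int_0^bt^{\theta-1}Z_b(t)\,dt\le\frac12\int_0^{3b}t^{\theta-1}E(t)\,dt.$$

*Proof.* The entries of $Z_b(t)$ are the probabilities of the following event, with given initial and final phases. The process starts upward from $0$, reaches $t$ before returning to $0$, returns to $0$ before reaching $b$, and then reaches $t$ before $t-b$. We shall replace the middle of such a path by a short word. The two remaining ascents then form one longer ascent.

Take $\ell=2N$ and $s=t/\ell$. For an integer $a\ge2$, let $\mathcal A_a$ consist of the words whose walk from $1$ stays positive and reaches $a$ for the first time at its end. Then
$$\begin{pmatrix}E(as)&0\end{pmatrix}=\begin{pmatrix}E(s)&0\end{pmatrix}T(\mathcal A_a).\tag{3.3}$$

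A path counted by $Z_b(t)$ first goes from $0$ to $s$ without returning to $0$, which has weight $(E(s)\ \ 0)$. Its skeleton then reaches $\ell$ before $0$, visits $0$, and stops at its next visit to $\ell$. There are unique integers $i,j\ge0$ such that, with $a=2^i\ell$ and $a'=2^j\ell$, the maximum of this walk lies in $[a,2a)$ and its minimum in $(\ell-2a',\ell-a']$. They satisfy $2^it\le b$ and $2^jt\le b$.

Cut the walk at its first visit to $a$ and at its last visit to $\ell-a'$. These occur in this order, and the word factors as
$$w_1\,w_2\uparrow w_3,\qquad w_1\in\mathcal A_a,\quad w_2\in\mathcal V_{2(a+a')},\quad w_3\in\mathcal A_{a'}.$$
Put $\sigma_{ij}=2^i+2^j$. By Lemma 3.2, the paths with given $i,j$ contribute at most
$$(8N\sigma_{ij})^p\sum_{|w|<N}\begin{pmatrix}E(s)&0\end{pmatrix}T(\mathcal A_a)\,T_w\,T_\uparrow\,T(\mathcal A_{a'}).$$

Since $|w|<N$ and $a,a'\ge2N$, the word $w_1\,w\uparrow w_3$ belongs to $\mathcal A_{a+a'+h(w)}$. For fixed $a,a',w$, this word determines $w_1$ and $w_3$. Hence (3.3) yields
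$$Z_b(t)\le\sum_{2^it,\,2^jt\le b}(8N\sigma_{ij})^p\sum_{|w|<N}E(\gamma_{ijw}t),\qquad\gamma_{ijw}=\sigma_{ij}+\frac{h(w)}{2N}.$$
Here $\gamma_{ijw}\ge\sigma_{ij}-\frac12\ge\sigma_{ij}^{1/2}$ and $\gamma_{ijw}t\le3b$. Multiply by $t^{\theta-1}$, integrate, and rescale $t$ in each term. As there are fewer than $2^N$ words $w$, we obtain the asserted inequality with $1/2$ replaced by
$$2^N(8N)^p\sum_{i,j\ge0}\sigma_{ij}^{-\alpha},\qquad\alpha=\frac\theta2-p.$$
The choice of $\theta$ gives $\alpha\ge p\log_2(8N)+p$, and $p\ge N+3$. Since $\sigma_{ij}\ge2\cdot2^{(i+j)/2}$, the sum is at most $4\cdot2^{-\alpha}$. So the constant is at most $2^{N+2-p}\le1/2$. □

**Remark 3.1.** If $\lambda_R,\lambda_S>0$, the left side of (3.2) tends to $(I-\Psi\Phi)e^{-tR}$ as $b\to\infty$. Lemma 3.3 and Fatou's lemma then give
$$(\theta-1)!\,(I-\Psi\Phi)R^{-\theta}\ \ge\ \frac12\int_0^\infty t^{\theta-1}E(t)\,dt\ \ge\ 0.\tag{3.4}$$
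The exponent depends on the order of $K$ alone.

From now on we are in Case I or Case II. Define
$$W_*=\begin{pmatrix}E_*&G_*\\H_*&F_*\end{pmatrix}=W(1)\ \text{ in Case I},\qquad W_*=\begin{pmatrix}0&\Psi\\\Phi&0\end{pmatrix}\ \text{ in Case II}.$$
In both cases, letting $b\to\infty$ in the second, we have
$$Y:=\bigl(I+J\tau_0(\mathcal H)\bigr)^{-1}=\tfrac12(I+W_*),$$
and $Y$ is substochastic.

The entries of $K$ can be arbitrarily small, so we measure errors relative to path weights. Put $\Omega_{ii}=1$. For $i\ne j$, let $\Omega_{ij}$ be the maximum of $\prod_{k=1}^l(|K_{i_{k-1}i_k}|/\kappa)$ over all sequences of distinct indices $i=i_0,\dots,i_l=j$. All factors are at most one, so $\Omega_{ik}\Omega_{kj}\le\Omega_{ij}\le1$. Consequently
$$\|X\|_\Omega=N\inf\{a\ge0:|X|\le a\Omega\}$$
is a submultiplicative norm on the matrices for which it is finite. It dominates $\rho(X)$, it is unchanged by multiplication by $J$, and $\|\mathcal H\|_\Omega\le\Lambda$.

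**Lemma 3.4.** *(a) If $\delta$ is analytic near $\mathcal D$, then $\|\delta(\mathcal H)\|_\Omega\le\Lambda^{O(N)}\sup_{\mathcal D}|\delta|$.*

*(b) $\|Y\|_\Omega\le\Lambda^{O(N^2)}$. In Case I, also $\|V_b(y)\|_\Omega\le\Lambda^{O(N^2)}$ for $1\le b\le3$ and $0\le y\le b$.*

*(c) $W(t)\ge e^{-2}(6N)^{-N}\Omega$ for $1/(2\kappa)\le t\le1/\kappa$.*

*Proof.* For a matrix $X$ with eigenvalues $x_1,\dots,x_N$, Newton's interpolation formula reads
$$(\zeta I-X)^{-1}=\sum_{k=1}^N\frac{\prod_{l<k}(X-x_lI)}{\prod_{l\le k}(\zeta-x_l)}.$$
Therefore
$$\|(\zeta I-X)^{-1}\|_\Omega\le\bigl(N(1+\|X\|_\Omega)\bigr)^{O(N)}\quad\text{if }\operatorname{dist}(\zeta,\sigma(X))\ge\frac1{2N}.\tag{3.5}$$

(a) Apply (3.5) in Cauchy's formula, on the boundary of the union of the discs of radius $1/(2N)$ about $\sigma(\mathcal H)$.

(b) The matrix $X=I+J\tau_0(\mathcal H)$ has norm $\Lambda^{O(N)}$ by (a). Its inverse is substochastic, so its eigenvalues have modulus at least one. Now (3.5) with $\zeta=0$ bounds $Y$. In Case I, the same argument with $\tanh(bz/2)$ bounds $I+W(b)=V_b(0)+V_b(b)$. By (3.1),
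$$V_b(y)=e^{-(b-y)\mathcal H}(I+e^{-b\mathcal H})^{-1}(I+W(b)),$$
and the claim follows from (a) and (2.5).

(c) Start in phase $i$ at the endpoint of $[0,t]$ from which this phase moves inward. The event that the phase does not change gives $W(t)_{ii}\ge e^{-1}$.

For $j\ne i$, follow a path of length $l<N$ attaining $\Omega_{ij}$. Stay in phase $i$ for a time in $[t/3,2t/3]$, in each intermediate phase for at most $t/(3N)$, and in phase $j$ until exit. No earlier exit occurs, and the total time is at most $2t$. This event has probability at least $e^{-2\kappa t}(\kappa t/(3N))^l\Omega_{ij}$. □

**Lemma 3.5.** *If the absolute constant $c_0$ is large enough, then $\mu\ge36$, $\sup_{\mathcal D}|\psi|\le\mu$, the constants in Lemma 3.4(a), (b) are at most $\mu$, and*
$$G_*\ge\mu^{-1}\Omega_{+-},\qquad\bigl(2YJ\psi(\mathcal H)Y\bigr)_{++}\ge\mu^{-1}\Omega_{++}-\mu E_*.$$

*Proof.* Since $\theta\ge N^2$, the first three assertions follow from the bounds already proved and the definition of $\psi$. The bound for $G_*$ follows from $G_*\ge G(1/\kappa)$ and Lemma 3.4(c). That lemma also gives
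$$\int_0^1t^{\theta-1}E(t)\,dt\ge\Lambda^{-O(\theta)}\Omega_{++}.\tag{3.6}$$

Let $X=(2YJ\psi(\mathcal H)Y)_{++}$. In Case II,
$$X=\frac12\begin{pmatrix}I&-\Psi\end{pmatrix}\mathcal H^{-\theta}\begin{pmatrix}I\\\Phi\end{pmatrix}=\frac12(I-\Psi\Phi)R^{-\theta}.$$
The claim follows from (3.4), (3.6) and $\theta!\le\Lambda^{O(\theta)}$.

In Case I, (2.1) and (3.1) give
$$\begin{pmatrix}I&-G_*\end{pmatrix}e^{-\mathcal H}=\begin{pmatrix}E_*&0\end{pmatrix},\qquad e^{-\mathcal H}\begin{pmatrix}I\\H_*\end{pmatrix}=\begin{pmatrix}E_*\\0\end{pmatrix}.$$
So the first block row of $2YJ$ is $(I\ \ {-G_*})(I+e^{-\mathcal H})$, and the first block column of $2Y$ is $(I+e^{-\mathcal H})\binom{I}{H_*}$. Moreover,
$$\tfrac12(1+e^{-z})^2\psi(z)=\int_0^1t^{\theta-1}\bigl(e^{-tz}-e^{-(2-t)z}\bigr)dt.$$
Using (3.1), (3.2) and Lemma 3.3, we obtain
$$\begin{aligned}X&=\int_0^1t^{\theta-1}\bigl(E(t)-Z_1(t)-E_*V_1(t)_{++}\bigr)dt\\&\ge\frac12\int_0^1t^{\theta-1}E(t)\,dt-\frac12\int_1^3t^{\theta-1}E(t)\,dt-\int_0^1t^{\theta-1}E_*V_1(t)_{++}\,dt.\end{aligned}\tag{3.7}$$

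It remains to bound the last two integrals. Put $y=1-1/\kappa$. The Markov property and Lemma 3.4(c) give
$$E(b)=E(y)V_b(y)_{++}\quad(1\le b\le3),\qquad E_*\ge E(y)E(1/\kappa)\ge\Lambda^{-O(N)}E(y)\Omega_{++}.$$
By the first relation and Lemma 3.4(b), both $E(b)$ and $E_*V_1(t)_{++}$ are at most $\Lambda^{O(N^2)}E(y)\Omega_{++}$. By the second, they are at most $\Lambda^{O(N^2)}E_*$. The last two integrals in (3.7) are thus at most $\Lambda^{O(\theta)}E_*$, and (3.6) completes the proof. □

None of these estimates involves $\eta$ or $\tau$, so the choice of $c_0$ is not circular.

**Theorem 3.1.** *In Cases I and II, the initial matrices for the transformation (2.7) exist and are nonnegative. The diagonal entries of $E_0$ and $F_0$ are positive.*

*Proof.* By (2.6) and Lemma 3.5,
$$\Delta:=J(\tau-\tau_0)(\mathcal H)=-\eta J\psi(\mathcal H)+\Delta',\qquad\|\Delta'\|_\Omega\le\mu\eta^2,\quad\|\Delta\|_\Omega\le2\eta\mu^2.$$
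Since $\|Y\Delta\|_\Omega\le2\eta\mu^3\le1/2$, the matrix $I+J\tau(\mathcal H)=Y^{-1}+\Delta$ is nonsingular. The Neumann series in (2.2) gives
$$W_0=W_*+2\eta YJ\psi(\mathcal H)Y+\Delta'',\qquad\|\Delta''\|_\Omega\le2\eta^2\mu^3+16\eta^2\mu^7\le18\eta\mu^{-2}.$$
By Lemma 3.5,
$$E_0\ge(1-\eta\mu)E_*+\eta(\mu^{-1}-18\mu^{-2})\Omega_{++}\ge\frac\eta{2\mu}\Omega_{++},$$
$$G_0\ge(\mu^{-1}-2\eta\mu^4-18\eta\mu^{-2})\Omega_{+-}\ge0.$$
Since $\tilde f=f$, exchanging the blocks of $K$ gives the assertions for $F_0$ and $H_0$. □

## 4 Algorithm and convergence

**Algorithm 4.1.**

(1) Evaluate $\tau(\mathcal H)$, with $\tau$ from Lemma 2.3, and form $W_0$ by (2.2).

(2) For $k\ge0$, apply (2.3) until convergence.

**Theorem 4.1.** *Let $m,n\ge1$, $\kappa\ge2$ and $K\in\mathcal K(m,n,\kappa)$. In Case II assume also that $\lambda_R,\lambda_S\ge1$. Then the transformation (2.7), of degree $O(N^3\log N\log^2(N\kappa))$, is admissible at $K$. Moreover:*

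*(a) In Case I,*
$$r(f,K)\le\min\{1,e^{-\lambda_R}+\Lambda^{-2}\}\cdot\min\{1,e^{-\lambda_S}+\Lambda^{-2}\}.$$
*If $K$ is not critical, then $r(f,K)<1$. If $K$ is critical, the errors $\Phi-H_k$ and $\Psi-G_k$ are bounded by $2^{-k}$ times a constant depending on $K$.*

*(b) In Case II, $r(f,K)\le\Lambda^{-2}$, and step (1) takes $O(\log N+\log\log\kappa)$ matrix operations.*

*Proof.* We first estimate $f$ at a point $z\in\sigma(R)\cup\sigma(S)$. In Case II we have $\operatorname{Re}z\ge1$, so $|1-\tau(z)|\le2\eta$ and $|f(z)|\le2\eta$. Together with Lemma 2.3, this gives (b).

In Case I, $\tau-\tau_0$ vanishes at $0$ and is bounded by $2\eta\mu$ on $\mathcal D_1$, which contains the unit disc. Schwarz's lemma gives $|\tau-\tau_0|\le2\eta\mu\min(1,|z|)$. In particular $f(0)=1$ and $|f'(0)|\ge1/2$. Since $|1+\tau_0(z)|=2/|1+e^{-z}|\ge1$, we get
$$|f(z)-e^{-z}|\le8\eta\mu\min(1,|z|)\le\Lambda^{-2}\min(1,|z|).$$
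By Lemma 2.2, $\operatorname{Re}z\ge|z|/(N+1)$, so $1-|e^{-z}|\ge\min(1,|z|)/(N+2)$. Thus $|f(z)|<1$ for $z\ne0$. This proves the assertions on $r(f,K)$ in (a).

Next we prove admissibility. For $0<\epsilon<1$, Theorem 3.1 applies to the matrix $(1-\epsilon)\operatorname{diag}(R,S)+\epsilon\kappa I$. Its initial matrices $E_0,F_0$ are the values of $f$ at its diagonal blocks. Letting $\epsilon\to0$ shows that $f(R)\ge0$ and $f(S)\ge0$.

Suppose that $W_k\ge0$ and that $E_k,F_k$ have positive diagonals, as is true for $k=0$. By (2.4), $G_k\le\Psi$ and $f(R)^{2^k}\ge E_k$. Therefore
$$\Phi-H_k\ge F_k\Phi E_k\ge\delta_k\Phi$$
for some $\delta_k\in(0,1)$. It follows that $\rho(G_kH_k)\le(1-\delta_k)\rho(\Psi\Phi)<1$, so $I-G_kH_k$ and $I-H_kG_k$ are nonsingular $M$-matrices. Now (2.3) gives
$$E_{k+1}\ge E_k^2,\qquad F_{k+1}\ge F_k^2,\qquad G_{k+1}\ge G_k,\qquad H_{k+1}\ge H_k.$$
This completes the induction.

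Finally, let $K$ be critical and take $v,v'$ from Lemma 2.1(c). Applying (2.1) for $f^{2^k}$ to these vectors gives
$$M_kv=L_kv,\qquad M_kv'=L_kv'+2^kf'(0)L_kv.$$
The first relation says that $W_kv=v$, so the nonnegative matrices $W_k$ are bounded. The second then shows that $2^kL_kv$ is bounded. The error bounds follow from
$$0\le(\Phi-H_k)v_+\le(M_kv)_-,\qquad0\le(\Psi-G_k)v_-\le(L_kv)_+.\qquad\square$$

**Example 4.1.** Let $A=D=\operatorname{diag}(1,\kappa)$, $C=0$ and $B>0$, so that $\lambda_R=\lambda_S=1$. By (2.4), the relative error in the $(1,1)$ entry of $H_k$ is $|f(1)\tilde f(1)|^{2^k}$.

Up to a constant, each of the transformations of the SDA, SDA-ss, ADDA and DAGT is here a product of at most three factors $1-z/\gamma$ or $(1+z/\gamma)^{-1}$ with $\gamma\ge\kappa$. The relative error is therefore at least
$$\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{3\cdot2^k},$$
which exceeds $1/2$ as long as $2^k\le\kappa/12$. Reducing it to $\varepsilon$ requires $2^k\ge c\,\kappa\log(1/\varepsilon)$. Algorithm 4.1 in Case II has relative error below $\kappa^{-2}$ already at $k=0$, after $O(\log\log\kappa)$ matrix operations as $\kappa\to\infty$.

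## 5 Optimality of the degree

The lower bound uses only the signs of $E_0$ and $F_0$, and only the equations of Case II. The idea is that these signs force $f$ to decay like a power of $z$. We turn this decay into a degree bound by a logarithmic integral, following Newman [15].

**Theorem 5.1.** *Let $N\ge3$, $\kappa\ge N^3$ and $0<\varepsilon\le1/2$. Suppose that a real rational function $f$ of degree $d$ satisfies Definition 2.1(i) and $r(f,K)\le\varepsilon$ for all $K\in\mathcal K(m,n,\kappa)$ with $\lambda_R,\lambda_S\ge1$. Then*
$$d\ge\frac{\min(m,n)}{864\pi^2}\,\log\kappa\,\log\frac\kappa\varepsilon.$$

*Proof.* By exchanging the blocks, we may assume $n\ge2$. The matrices $K=\operatorname{diag}(xI,yI)$ show that $f$ and $\tilde f$ are finite on $[1,\kappa]$ and that
$$|f(x)\tilde f(y)|\le\varepsilon\qquad(1\le x,y\le\kappa).\tag{5.1}$$

Next take
$$D=xI_2,\qquad A=y,\qquad C=\begin{pmatrix}1\\0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\end{pmatrix},$$
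and enlarge $D$ and $A$ by uncoupled diagonal entries $x$ and $y$ if necessary. The matrix $K$ is permutation similar to a triangular matrix, and $\lambda_R=x$, $\lambda_S=y$. If $\tilde f(y)\ne0$, then $f(\mathcal H)$ exists, and by (2.1) $E_0$ is the Schur complement of its lower right block. In terms of divided differences, $(E_0)_{11}=f(x)$ and
$$(E_0)_{12}=-f[x,x,-y]+\frac{f[x,-y]^2}{f(-y)}=-\frac{f'(x)}{x+y}-\frac{\bigl(1-f(x)\tilde f(y)\bigr)f(x)}{(x+y)^2}.$$
The product of these two entries is nonnegative. Using (5.1) and letting $y\downarrow1$, we obtain
$$-f(x)f'(x)\ge\frac{f(x)^2}{2(x+1)}\ge\frac{f(x)^2}{4x}.$$
Thus $x^{1/2}f(x)^2$ is nonincreasing on $[1,\kappa]$, and (5.1) gives
$$|f(x)\tilde f(x)|\le x^{-1/4}|f(1)\tilde f(x)|\le\varepsilon x^{-1/4}.\tag{5.2}$$

We now transfer this estimate to a ray close to the imaginary axis. Let $\nu=\min(m,n)$, let $\Pi$ be the cyclic permutation matrix of order $\nu$, and let $1\le x\le\kappa/(2\nu^2)$. Take $B=C=0$, and let both $A$ and $D$ be $x(I+\nu^2(I-\Pi))$, enlarged by diagonal entries $x$ if necessary. Each of $E_0=f(D)$ and $F_0=\tilde f(A)$ has entries of one sign, and their row sums are $f(x)$ and $\tilde f(x)$. Their spectral radii are therefore $|f(x)|$ and $|\tilde f(x)|$.

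Both $A$ and $D$ have the eigenvalues $xw$ and $x\bar w$, where $w=1+\nu^2(1-e^{2\pi i/\nu})$. By (5.2),
$$\log\left|\frac{f(-x\bar w)}{f(xw)}\right|\ge\log\frac1\varepsilon+\frac14\log x.\tag{5.3}$$
Let $\chi=\arg w$. We have $1\le\operatorname{Re}w\le1+2\pi^2$, and $|w|\ge4\nu$ for $\nu\ge2$. Hence $0<\cos\chi\le6/\nu$ for every $\nu\ge1$.

The left side of (5.3) is a sum of at most $2d$ terms
$$\pm\log\left|\frac{xw+\bar\zeta}{xw-\zeta}\right|,$$
one for each finite zero or pole $\zeta$ of $f$. Such a term vanishes if $\operatorname{Re}\zeta=0$. Otherwise its absolute value is the Green function of the right half-plane with pole at $\zeta$ or $-\bar\zeta$. Let $\chi'$ be the argument of this pole.

In the coordinate $\log z$ the half-plane becomes a strip. Integrating its Green function along the strip gives $2\pi$ times the Green function of the interval $(-\pi/2,\pi/2)$. Therefore
$$\int_0^\infty\left|\log\left|\frac{xw+\bar\zeta}{xw-\zeta}\right|\right|\frac{dx}x=2\Bigl(\frac\pi2+\min(\chi,\chi')\Bigr)\Bigl(\frac\pi2-\max(\chi,\chi')\Bigr)\le\pi^2\cos\chi.$$

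Put $L=\log(\kappa/(2\nu^2))$, and note that $L\ge\frac13\log\kappa$ because $\kappa\ge N^3$. Integrating (5.3) against $dx/x$ over $[1,e^L]$ gives
$$\frac{12\pi^2d}\nu\ge L\log\frac1\varepsilon+\frac{L^2}8\ge\frac1{72}\log\kappa\log\frac\kappa\varepsilon.\qquad\square$$

**Theorem 5.2.** *For $N=m+n\ge3$, $\kappa\ge N^3$ and $0<\varepsilon\le1/2$, the bounds (1.2) hold. In particular, for fixed $m$ and $n$ the optimal degree is of exact order $\log\kappa\,\log(\kappa/\varepsilon)$ in this range.*

*Proof.* The lower bound follows from Theorem 5.1.

For the upper bound, put $t=2\log(2\kappa)$. Let $f_0$ be the transformation of Case I for the class $\mathcal K(m,n,t\kappa)$, and let $f(z)=f_0(tz)$. Multiplying $K$ by $t$ does not change $\Phi$ or $\Psi$. By Theorem 4.1, $f$ is admissible on all of $\mathcal K(m,n,\kappa)$ and has degree $O(N^3\log N\log^2\kappa)$. If $\lambda_R+\lambda_S\ge1$, one of these two numbers is at least $1/2$, so
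$$r(f,K)\le e^{-t/2}+(Nt\kappa)^{-2}\le\frac1\kappa.$$
Let $k\ge0$ be the least integer with $\kappa^{-2^k}\le\varepsilon$. Then $2^k\le2\log(\kappa/\varepsilon)/\log\kappa$. The transformation $f^{2^k}$ is admissible, since its iterates are $W_k,W_{k+1},\dots$. It has the required degree and convergence factor. □

**Remark 5.1.** Without sign conditions, the Newton iterates in Lemma 2.3 achieve $r(f,K)\le\varepsilon$ on the equations of Case II with degree $O(N\log(N\kappa)\log(1/\varepsilon))$. This is the familiar dependence on $\kappa$ and $\varepsilon$ in Zolotarev's problem [4]. Theorem 5.1 shows that, for fixed $N\ge3$ and $\varepsilon$, no transformation of such low degree can preserve the signs once $\kappa$ is large. In this regime the sign structure costs exactly one further factor of order $\log\kappa$.

## 6 Conclusions

For $M$-matrix Riccati equations of any fixed order $N\ge3$, we have determined the least degree of a monotone doubling transformation up to a factor polynomial in $N$, in the range $\kappa\ge N^3$, $\varepsilon\le1/2$. For fixed $\varepsilon$ it grows like $\log^2\kappa$, whereas the ADDA and the DAGT need degree at least of order $\kappa$. When $\lambda_R,\lambda_S\ge1$, the number of matrix operations needed to reach fast monotone convergence also drops, to $O(\log N+\log\log\kappa)$.

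These gains are asymptotic and require $\kappa$ to be large compared with $N$. The parameter $\eta$ is very small and the initial process involves subtractions, so we make no claim about its accuracy in fixed precision. Two questions remain open: the correct power of $N$ in (1.2), and whether the initial process can be carried out without cancellation.
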